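# Distribution-Free Limits of Generalized Venn-Abers Calibration, with Consequences for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Venn-Abers calibration has conditional $\ell^2$ calibration error $O_p(n^{-2/3})$ when the loss is smooth and a certain regression function has bounded variation. We determine what remains true for arbitrary distributions. For every continuously differentiable convex regression loss on a bounded interval, we characterize the worst-case error at interior prediction levels, up to logarithmic factors, by an explicit covering number of the loss. The rate is $n^{-1/2}$ for the squared, Huber and expectile losses. For $|y-c|^p$ it is $n^{-(p-1)/p}$ when $1<p\le2$ and $n^{-(2p-2)/(3p-2)}$ when $p\ge2$. No loss in the class attains $n^{-2/3}$. For the quantile loss, Venn-Abers conformal intervals can have coverage arbitrarily close to zero conditional on the threshold they report, at every large sample size.

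## 1. Introduction

Isotonic regression is a standard way to calibrate a black-box model. It needs no tuning and is exactly calibrated on the data used to fit it. Venn-Abers calibration (Vovk and Petej, 2014) refits it with each possible test outcome, which gives a set containing a marginally calibrated prediction.

Van der Laan and Alaa (2025) extend this construction to general losses. Their Theorem 3.4 shows that each refitted model is also calibrated conditional on the data, with squared error $O_p(n^{-2/3})$ for every loss with a bounded Lipschitz derivative. That theorem assumes that the conditional mean of the loss derivative has bounded variation in the model's score. Their Theorem 4.1 gives conformal coverage conditional on an oracle threshold that depends on the unseen outcome. We ask how far these two results can be strengthened.

**Our contributions.** We show that the variation condition cannot be dropped from the first result, and we find the rate that replaces $n^{-2/3}$. This rate depends on the loss. We construct a hard distribution for each convex regression loss (Theorem 3.1) and prove that no distribution is worse by more than logarithmic factors (Theorem 3.2). We then show that the oracle threshold in the second result cannot be replaced by the reported threshold, even approximately (Theorem 4.1).

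## 2. Preliminaries for loss calibration

### 2.1 Notation

Let $(X,Y)\sim P$ with $Y\in[0,1]$. Let $f$ be a fixed real-valued model, and call $T=f(X)$ the *score*. The calibration set is $\mathcal C_n=\{(X_i,Y_i)\}_{i=1}^n$. For a loss $\ell(c,y)$ on $[0,1]^2$, write $\psi(c,y)$ for its derivative in $c$.

The conditional $\ell^2$ calibration error of a fitted predictor $\hat f$ at prediction levels in an interval $I$ is
$$
\mathrm{Cal}_I(\hat f)=E\Big[\mathbf 1\{\hat f(X)\in I\}\,\big\{E[\psi(\hat f(X),Y)\mid \hat f(X),\mathcal C_n]\big\}^2\,\Big|\,\mathcal C_n\Big].
$$
The error studied by van der Laan and Alaa is $\mathrm{Cal}=\mathrm{Cal}_{[0,1]}$. We use $C$ and $\gamma$ for large and small positive constants that do not depend on $n$ or $P$.

### 2.2 Isotonic and Venn-Abers predictors

An *isotonic fit* to a dataset is any nondecreasing $\theta:\mathbb R\to[0,1]$ minimizing $\sum_i\ell(\theta(T_i),Y_i)$. We allow any monotone interpolation between observed scores. Let $\mathcal F_n$ consist of the following predictors:

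- the isotonic calibrations $\theta\circ f$, with $\theta$ fitted to $\mathcal C_n$;
- the imputed models $f_n^{(x,y)}=\theta\circ f$, with $\theta$ fitted to $\mathcal C_n\cup\{(x,y)\}$, for all $(x,y)$;
- the reported prediction $\bar f_n(x)=f_n^{(x,1)}(x)$, taking the smallest value if the fit is not unique.

For losses that depend only on $c-y$, the last predictor is the upper endpoint of the Venn-Abers set. It differs from each imputed model because its imputed point moves with the test point.

### 2.3 Known guarantees

The rate $n^{-2/3}$ under bounded variation originates with van der Laan et al. (2023). Gavrilopoulos and Ziegel (2026) prove consistency of isotonic recalibration under structural assumptions on the model.

The closest assumption-free result is due to Rossellini et al. (2026). For binary outcomes, they bound the $\ell^1$ calibration error by $O_p(n^{-1/6}\sqrt{\log n})$ by counting fitted levels. As they note, this approach cannot handle $Y\in[0,1]$, where there may be $n$ levels. The impossibility theorem of Gupta et al. (2020) concerns injective calibrators and gives no rate for isotonic regression.

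## 3. Worst-case calibration for general losses

### 3.1 A covering number for the loss

We work under the following conditions.

**C1)** *Independence:* the observations are i.i.d.

**C2)** *Convexity:* $\psi$ is jointly continuous, nondecreasing in $c$, and scaled so that $|\psi|\le1$.

**C3)** *Regression loss:* $\operatorname{sign}\psi(c,y)=\operatorname{sign}(c-y)$.

Call an interval $[s,t]$ **$\lambda$-small** if
$$
\psi(t,y)-\psi(s,y)\le\lambda+\sqrt\lambda\,|\psi(s,y)|\qquad\text{for all }y\in[0,1].\tag{1}
$$
Let $N_I(\lambda)$ be the least number of $\lambda$-small intervals into which $I$ can be divided, and set
$$
r_n(I)=\inf_{\lambda>0}\Big\{\lambda+\frac{N_I(\lambda)}n\Big\}.
$$

To interpret (1), divide it by $\lambda$. The left side becomes the change in the total gradient of $1/\lambda$ observations between $s$ and $t$. The right side becomes the effect of one extra observation plus the sampling noise. Thus (1) fails when about $1/\lambda$ observations can hold a fitted value inside $[s,t]$.

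### 3.2 Lower and upper bounds

**Theorem 3.1 (A hard distribution for every loss).** *Assume C1–C3, and let $I\subset(0,1)$ be a compact interval of positive length. There is $\gamma>0$ such that, for all large $n$, some finitely supported $P$, with $f(x)=x$, satisfies*
$$
\mathbb P\Big(\inf_{\hat f\in\mathcal F_n}\mathrm{Cal}_I(\hat f)\ge\frac{\gamma\, r_n(I)}{\log\log n}\Big)\ge\frac1{40}.
$$

The construction alternates heavy atoms, which keep the fitted values apart, with triples of atoms of mass $1/n$ each. The outer atoms of a triple share an outcome, and the middle atom has outcome $1$. With constant probability the sample sees the outer atoms and misses the middle one. The triple then forms its own bin, with bias of constant order. When the middle atom is seen, the heavy atoms absorb its effect. The covering number determines how many such triples there is room for.

**Theorem 3.2 (Distribution-free conditional calibration).** *Assume C1–C3. There is a universal $C$ such that, for all $P$ and $f$, all $n\ge2$, and every closed interval $I\subseteq[0,1]$ of positive length,*
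$$
\mathbb E\sup_{\hat f\in\mathcal F_n}\mathrm{Cal}_I(\hat f)\le C\,r_n(I)\log^2n .
$$

The expectation may be read as an outer expectation. Since there may be $n$ bins, the proof counts windows of roughly equal gradient variance that contain a bin boundary. Each boundary is nearly the minimum of a random walk with unknown drift. A small change of the sampling law places the exact minimum next to it, and exact minima can be counted deterministically. This step is in the spirit of the isolation lemma (Mulmuley et al., 1987) and the perturbative couplings of Chatterjee (2019).

### 3.3 Rates for specific losses

Fix any measurable rule for choosing $\hat f_n\in\mathcal F_n$, and let $\mathcal E_n=\sup_{P,f}\mathbb E\,\mathrm{Cal}(\hat f_n)$.

**Corollary 3.3 (Power, Huber and expectile losses).** *For $\ell(c,y)=|c-y|^p/p$ and large $n$,*
$$
\gamma n^{-\beta}\le\mathcal E_n\le Cn^{-\beta}\log^2n,\qquad
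\beta=\begin{cases}(p-1)/p,&1<p\le2,\\ (2p-2)/(3p-2),&p\ge2.\end{cases}
$$
*For Huber and expectile losses the same bounds hold with $\beta=1/2$.*

**Corollary 3.4 (No loss attains the rate $n^{-2/3}$).** *For every loss satisfying C2–C3, $n^{2/3}\mathcal E_n\to\infty$.*

The hard distribution need not change with $n$.

**Corollary 3.5 (A single hard distribution).** *For the squared loss and any positive sequence $a_n\to0$, there is one $P$ under which $\mathrm{Cal}(\hat f_n)$ is not $O_p(a_nn^{-1/2})$.*

Taking $a_n=n^{-1/6}$ shows that Theorem 3.4 of van der Laan and Alaa becomes false if its variation condition is deleted.

These lower bounds concern isotonic and Venn-Abers calibration with real-valued outcomes. They do not apply to methods that cap the number of bins. We leave open whether the logarithmic gaps can be closed.

## 4. Applications to conformal prediction

Now let $Y$ be a conformity score, and take the quantile loss $\ell(c,y)=(1-\alpha)(y-c)_++\alpha(c-y)_+$. The Venn-Abers conformal set and its *reported threshold* are
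$$
\widehat C_n(x)=\{y\in[0,1]:y\le f_n^{(x,y)}(x)\},\qquad \tau_n(x)=\sup\widehat C_n(x),
$$
where we again use the smallest fitted value.

Van der Laan and Alaa establish coverage conditional on $f_n^{(X,Y)}(X)$, which is unknown at prediction time. Threshold calibration in the sense of Jung et al. (2023) conditions on the threshold actually used. The two notions can be far apart.

**Theorem 4.1 (Undercoverage given the reported threshold).** *For all $\alpha,\eta\in(0,1)$ there is $\gamma>0$ with the following property. For every large $n$ there are a distribution $P$, under which $Y\mid X$ has a density, and a Borel set $\mathcal B$ such that*
$$
\mathbb P(\tau_n(X)\in\mathcal B)\ge\gamma,\qquad
\mathbb P\big(Y\in\widehat C_n(X)\,\big|\,\tau_n(X)\in\mathcal B\big)\le\eta .
$$
*Both probabilities are over the calibration set and an independent test point.*

The worst-case threshold-conditional coverage error therefore does not tend to zero, even after averaging over calibration sets. For ordinary split conformal prediction with continuous scores, that error is $O(n^{-1/2})$ (Vovk, 2012).

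## A. Proofs

### A.1 Level sets of isotonic fits

A *cut* is a downward-closed subset of $\mathbb R$. For a dataset, by default $\mathcal C_n$, define
$$
W_c(L)=-\sum_{i:T_i\in L}\psi(c,Y_i),\qquad D_c(t)=\min_{L\ni t}W_c(L)-\min_{L\not\ni t}W_c(L),
$$
where the minima are over cuts. Both quantities are continuous in $c$, and $D_c$ is nondecreasing in $t$.

Call a nondecreasing $\theta:\mathbb R\to[0,1]$ a *near-fit* if, for every $c\in[0,1]$, both $\{\theta<c\}$ and $\{\theta\le c\}$ minimize $W_c$ to within $1$. Part (a) below is classical (Barlow et al., 1972; Jordan et al., 2022).

**Lemma A.1.**

*(a) For an isotonic fit $\theta$ to any dataset, $\{\theta<c\}$ and $\{\theta\le c\}$ minimize that dataset's $W_c$ for every $c$.*

*(b) We have $\bar f_n=\bar\theta\circ f$, where $\bar\theta(t)\le c$ if and only if $D_c(t)\le\psi(c,1)$.*

*(c) Every member of $\mathcal F_n$ equals $\theta\circ f$ for a near-fit $\theta$.*

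*Proof.* Compare cuts by the observed scores they contain.

(a) For $L\subset L'$, the difference $W_c(L')-W_c(L)$ is nonincreasing in $c$. Hence the largest minimizer $L_c$ increases with $c$. Up to a constant, the empirical risk of $\theta$ is $\int_0^1W_c(\{\theta\le c\})\,dc$. The function $\theta^\circ(t)=\inf\{c:t\in L_c\}$ minimizes the integrand for almost every $c$, so every isotonic fit does too. One-sided limits in $c$ give the claim, except for $\{\theta<0\}=\emptyset$ and $\{\theta\le1\}=\mathbb R$. These two are optimal by C3.

(b) After imputing $(t,1)$, some minimizing cut contains $t$ exactly when $D_c(t)\le\psi(c,1)$. By (a), this is necessary for a fit to have $\theta(t)\le c$. The fit $\theta^\circ$ shows that it is sufficient.

(c) One imputed point changes each difference $W_c(L')-W_c(L)$ by at most $1$, so only $\bar\theta$ needs an argument. By (b), $L=\{\bar\theta\le c\}$ is a cut. Put $m=\min W_c$, and suppose $W_c(L)>m+1$. Write $t'$ for the largest observed score in $L$, when there is one.

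Some minimizer is larger than $L$, since otherwise $D_c(t')>0\ge\psi(c,1)$, contradicting $t'\in L$. Let $t$ be the smallest observed score outside $L$, and put $m'=\min_{L'\subseteq L}W_c(L')$. Then
$$m-m'=D_c(t)>\psi(c,1)\ge-1.$$
So $m'<W_c(L)$, and $m'$ is attained by a cut omitting $t'$. This gives $D_c(t')=m-m'>\psi(c,1)$, again a contradiction. Left limits in $c$ handle $\{\bar\theta<c\}$. ∎

### A.2 Proofs for the lower bound

Fix $I$ as in Theorem 3.1, and let $b=\min_{c\in I}\min\{\psi(c,0),-\psi(c,1)\}>0$. Suppose we have $\lambda\in(0,1]$, levels $c_0<\dots<c_K$ in $I$, and outcomes $y_1,\dots,y_K$ such that
$$
\Delta_j:=\psi(c_j,y_j)-\psi(c_{j-1},y_j)\ge\lambda+\sqrt\lambda\,|\psi(c_{j-1},y_j)|,\qquad \psi(c_j,c_{j-1})\le b/4.\tag{2}
$$
Suppose the numbers $H_j=\Delta_j/\lambda\ge1$ occupy $\kappa$ dyadic classes $[2^i,2^{i+1})$. Set $R=R_0\log(2\kappa)$ for a large universal constant $R_0$.

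**Construction.** Choose $m_j\in(c_{j-1},c_j)$ with $\psi(m_j,y_j)=\psi(c_{j-1},y_j)+\Delta_j/2$. Choose $y_j'$ with $\psi(m_j,y_j')=-b\,\psi(m_j,y_j)$. Both exist by the intermediate value theorem.

- For $j\le K$, *anchor $j$* has score $4j$ and two components. The first has mass $R/(\lambda n)$ and outcome $y_j$. The second has mass $R/(b\lambda n)$ and outcome $y_j'$.
- For $j<K$, *triple $j$* has scores $4j+1,4j+2,4j+3$, outcomes $c_j,1,c_j$, and mass $1/n$ at each score.

The total mass is at most $5KR/(b\lambda n)$, which we assume is at most $1$. Put the remaining mass at scores outside $[4,4K]$. Let $\pi$ be the probability that some observation has score below $4$ and outcome above $c_0$, or score above $4K$ and outcome below $c_K$. We can make $\pi=0$ by using a single top score with outcome $1$.

**Lemma A.2.** *If $K$ exceeds a universal constant, then with probability at least $1/40-\pi$, every $\hat f\in\mathcal F_n$ has $\mathrm{Cal}_I(\hat f)\ge\gamma b^2K/n$, where $\gamma$ is universal.*

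*Proof.* **Step 1: the anchors.** Define two statistics for anchor $i$.

- To form $\xi_i^-$, add $\psi(c_i,y_i)$ for each observation from its first component and $\psi(m_i,y_i')$ for each from its second. Then subtract the number of observations at score $4i-2$.
- To form $\xi_i^+$, add $-\psi(c_{i-1},y_i)$ and $-\psi(m_i,y_i')$ for the two components, respectively.

By the choice of $y_i'$, both statistics have mean at least $RH_i/2-1$. By (2), $|\psi(m_i,y_i)|\le 3\Delta_i/(2\sqrt\lambda)$, so the expected sum of their squared terms is at most $CRH_i^2$.

Fix a sign and $k$ anchors from one dyadic class. The sum of their statistics is a sum of $n$ i.i.d. terms bounded by $1$. Bernstein's inequality shows that it exceeds $1$ except with probability $e^{-\gamma Rk}$.

Call triple $j$ *shielded* if
$$
\sum_{i=l}^j\xi_i^->1\quad\text{for all }l\le j,\qquad \sum_{i=j+1}^l\xi_i^+>1\quad\text{for all }l>j.
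$$
Split these sums by class. A union bound over the side, the class, and the number of nearest anchors in that class shows that shielding fails with probability at most $2\kappa\sum_{k\ge1}e^{-\gamma Rk}\le1/40$.

Call triple $j\le K-2$ *good* if triples $j$ and $j+1$ are shielded, its outer scores are observed, and its middle score is not. The probability of the last two requirements tends to $e^{-1}(1-e^{-1})^2>1/10$, and $n\ge5K$ is large. So each triple is good with probability at least $1/20$. It follows that, with probability at least $1/40$, at least $(K-2)/40$ triples are good.

**Step 2: isotonic and imputed fits.** Fix a good triple $j$, and exclude the event defining $\pi$. All cuts containing $4j$ but not $4j+4$ have the same value of $W_{c_j}$.

Every other cut exceeds this value by more than $1$. Indeed, by monotonicity of $\psi$, the excess is at least one of the shielding sums. The only adverse observations outside the anchors are middle atoms on the left, and $\xi^-$ accounts for these.

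Let $\theta$ be a fit whose imputed score, if any, lies outside $(4j,4j+4)$. Lemma A.1(a) gives $\theta(4j)<c_j<\theta(4j+4)$. Resetting $\theta$ to $c_j$ on $(4j,4j+4)$ preserves monotonicity. By C3, it strictly lowers the risk unless $\theta$ already equals $c_j$ at both outer scores. Hence $\theta=c_j$ on the whole triple and nowhere else on the support. This level set contributes at least $(3/n)(b/3)^2$ to $\mathrm{Cal}_I$.

**Step 3: the reported prediction.** We have $D_{c_j}(4j)<-1$, $D_{c_j}(4j+1)=0$ and $D_{c_{j+1}}(4j+4)<-1$. Lemma A.1(b) gives
$$
\bar\theta(4j)\le c_j<\bar\theta(4j+1)\le\bar\theta(4j+4)\le c_{j+1}.
$$
Put $c=\bar\theta(4j+4)$. By shielding, every cut omitting $4j+3$ has $W_c$ at least $\psi(c,c_j)>0$ above that of $(-\infty,4j+3]$. Therefore
$$D_c(4j+3)<D_c(4j+4)\le\psi(c,1),$$
and continuity in $c$ gives $\bar\theta(4j+3)<c$.

The triple is thus a union of level sets with values in $(c_j,c_{j+1}]$. By (2), the mean of $\psi(\bar\theta(T),Y)$ on it is at most $(b/4-b+b/4)/3=-b/6$. By Jensen's inequality it contributes at least $b^2/(12n)$.

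Finally, sum over the good triples, omitting the at most one that surrounds the imputed score. ∎

**Lemma A.3.** *As $n\to\infty$, $r_n(I)\to0$ and $r_n(I)\ge\gamma(\log n/n)^{2/3}$.*

*Proof.* Uniform continuity makes each $N_I(\lambda)$ finite, which gives the first claim. For the second, take $y=\min I$ in (1). Across a $\lambda$-small interval, $\sqrt\lambda+\psi(\cdot,y)$ grows by a factor of at most $1+\sqrt\lambda$. Hence
$$N_I(\lambda)\ge\lambda^{-1/2}\log\{\psi(\max I,\min I)/\sqrt\lambda\}.$$
For $\lambda\le n^{-1/2}$ this is at least $\gamma\lambda^{-1/2}\log n$, and minimizing over such $\lambda$ gives the bound. Larger $\lambda$ exceed it already. ∎

**Proof of Theorem 3.1.** Put $\lambda=r_n(I)/2$. The definition of $r_n$ gives $N_I(\lambda)\ge n\lambda$. Starting from $\min I$, repeatedly take the longest $\lambda$-small interval. This produces at least $n\lambda$ intervals.

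By compactness, every interval except possibly the last attains equality in (1) for some $y_j$. Taking $y=c_{j-1}$ in (1) also gives $\psi(c_j,c_{j-1})\le\lambda\le b/4$ for large $n$. So (2) holds.

Here $H_j\le1+\lambda^{-1/2}$, so $\kappa\le C\log n$ and $R\le C\log\log n$. Apply Lemma A.2 with $\pi=0$ to the first $K=\lfloor bn\lambda/(5R)\rfloor$ intervals. Lemma A.3 ensures that $K\to\infty$. ∎

### A.3 Proof for the upper bound

**Proof of Theorem 3.2.** Fix $\lambda$ and let $J=N_I(\lambda)$. We prove the bound $C(\lambda+J/n)\log^2n$. Since $\mathrm{Cal}_I\le1$ and $N_I$ is nonincreasing, we may assume that $n$ is large, $J\le n$, and $1/n\le\lambda\le(\log n)^{-2}$.

Let $c_0<\dots<c_J$ divide $I$ into $\lambda$-small intervals. Put $I_j=[c_j,c_{j+1})$, closing the last interval, and $g_j=-\psi(c_j,\cdot)$. For $c\in I_j$,
$$
g_{j+1}\le-\psi(c,\cdot)\le g_j,\qquad g_j-g_{j+1}\le\lambda+\sqrt\lambda|g_j|\le2\sqrt\lambda.\tag{3}
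$$

Write $T=F^{-1}(U)$, where $F$ is the distribution function of $T$ and $U$ is uniform on $(0,1)$. Each cut corresponds to an initial segment of $(0,1)$, whose length we call its *endpoint*. Only segments arising from cuts are used below, so tied scores are allowed.

For an interval $E$, let $S_E\phi=\sum_{i:U_i\in E}\phi(Y_i)$ and $\nu_E\phi=\mathbb E\,S_E\phi$. With probability at least $1-n^{-3}$,
$$
|S_E\phi-\nu_E\phi|\le C\big(\sqrt{\nu_E\phi\,\log n}+\log n\big)\tag{4}
$$
for all intervals $E$, all $j$, and all $\phi\in\{1,(g_j)_\pm,(g_j)_\pm^2\}$. To see this, apply Bernstein's inequality to intervals with endpoints on the grid of mesh $1/n$, and bracket any other interval between two of these. Call this event $\Omega$. On it, for a universal $A$,
$$
S_E\phi\le2\nu_E\phi+A\log n,\qquad \nu_E\phi\le2S_E\phi+A\log n.\tag{5}
$$

Let $K=\lceil n\lambda\log n\rceil$ and $\Lambda=2A\log n$. Divide $[0,1)$ into $2K$ equal *cells*. For each $j<J$, divide each cell into consecutive *windows* $w$ with $\nu_wg_j^2=\Lambda$, except that the last may have less. Cells and windows are closed on the left and open on the right.

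A window is *interior* if it is neither the first nor one of the last two in its cell. Its neighbors $w^-$ and $w^+$ then also have $\nu_{w^\pm}g_j^2=\Lambda$. There are at most $n^2$ interior pairs $(j,w)$.

Call an interior pair $(j,w)$ *marked* if there are $c\in I_j$ and a cut $L$ with endpoint in $w$ such that
$$
W_c(L)\le W_c(L')+1\tag{6}
$$
for all cuts $L'$ with endpoint in the closed half of $[0,1]$ containing $w$. Let $M$ count the marked pairs.

**Step 1: on $\Omega$, every near-fit satisfies $n\,\mathrm{Cal}_I\le C(M+J+K)\log n$.**

View $\theta$ as a function of $U$. Assign each nonempty level set $B=\{\theta=c\}$ with $c\in I$ to the pair $(j,w)$ for which $c\in I_j$ and $\inf B\in w$. As $c$ increases, both $j$ and the cell containing $w$ move monotonically. So at most $J+2K$ combinations of $j$ and a cell occur. Any interior pair that occurs is marked, by the cut $\{\theta<c\}$. Hence at most $M'=M+3(J+2K)$ pairs occur.

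By (3), replacing $\psi(c,\cdot)$ by $-g_j$ changes our bound on $n\,\mathrm{Cal}_I$ by a factor of $2$ and an additive $8n\lambda$. After this replacement, the level sets contained in their assigned windows contribute at most $\Lambda M'$ in total, by conditional Jensen's inequality.

Each pair has at most one other level set $B$, namely one containing the right endpoint of $w$. It contributes $(\nu_Bg_j)^2/\nu_B1$, which is at most $\log n$ if $\nu_B1\le\log n$. Otherwise, the near-fit property gives $|S_B\psi(c,\cdot)|\le1$, so $|S_Bg_j|\le1+2\sqrt\lambda\,S_B1$. By (4), the contribution is then at most $C(\log n+\lambda\nu_B1)$. Summing and using $n\lambda\le K$ proves the claim.

It remains to show that $\mathbb EM\le C(J+K)$.

**Step 2: Poissonization.** Treat the two halves of $[0,1]$ separately. The marks in one half depend only on the observations in that half. For every $k$, Stirling's formula gives
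$$
\frac{\mathbb P(\mathrm{Bin}(n,1/2)=k)}{\mathbb P(\mathrm{Poi}(n/2)=k)}=\frac{\mathbb P(\mathrm{Poi}(n/2)=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C.
$$
At the cost of a constant factor, we may therefore assume that these observations form a Poisson process with intensity $\nu=n\,\mathrm{Law}(U,Y)$ on the half. Bounds (4) and (5) still hold with probability at least $1-n^{-3}$. From now on, all cuts have their endpoint in this closed half.

**Step 3: counting exact minima.** For $j<J$ and a cell $Q$, let $V_{j,Q}(L)$ be a sum over the observations in $L$. An observation contributes $g_{j+1}(Y_i)$ if it lies to the left of $Q$, and $g_j(Y_i)$ otherwise.

For an interior $w\subset Q$, let $F_{j,w}$ be the event that every minimizer of $V_{j,Q}$ has its endpoint in the closure of $w^-\cup w\cup w^+$. We claim that, for every sample,
$$
\sum_{j,w}\mathbf 1(F_{j,w})\le4(2J+K).\tag{7}
$$

As in Lemma A.1, choose minimizers of $W_{c_j}$ whose endpoints $u_j$ are nondecreasing in $j$. Suppose $F_{j,w}$ holds, and let $L$ minimize $V=V_{j,Q}$.

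- If $L'$ has endpoint above $\sup Q$, then $W_{c_j}(L')-W_{c_j}(L)=V(L')-V(L)>0$. Hence $u_j\le\sup Q$.
- If $L'$ has endpoint below $\inf Q$, then $W_{c_{j+1}}(L)-W_{c_{j+1}}(L')\le V(L)-V(L')<0$. Hence $u_{j+1}\ge\inf Q$.

So the closure of $Q$ meets $[u_j,u_{j+1}]$. This occurs for at most $\sum_j\{2+2K(u_{j+1}-u_j)\}\le2J+K$ pairs $(j,Q)$. For each such pair, at most four windows can satisfy $F_{j,w}$. This proves (7).

**Step 4: turning a mark into an exact minimum.** Fix an interior pair $(j,w)$ with $w\subset Q$. Write $g=g_j$ and $V=V_{j,Q}$. For a large constant $G$, set
$$
\rho(u,y)=4\sqrt\lambda\,\mathbf 1\{u\in Q,\ u<\inf w\}+\frac G\Lambda|g(y)|\,\mathbf 1\{u\in w^-\cup w^+\}.
$$
Perturb the sample as follows. To the left of $w$, independently delete each point having $g>0$ with probability $\rho$, and add a Poisson process of intensity $\rho\nu$ on $\{g<0\}$. To the right of $w$, do the same with the signs exchanged. The result is a Poisson process of intensity $(1+h)\nu$, for a deterministic $h$ with $|h|\le\rho$. Denote its law by $\mathbb P'$.

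For an interval $E$ extending outward from one end of $w$, let $\Gamma(E)$ be the sum of $|g|$ over the points added or deleted in $E$. Let $a(E)$ be its mean given the original sample. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the process $\exp\{a(E)/2-\Gamma(E)\}$ is a conditional supermartingale as $E$ grows. By Ville's inequality, with conditional probability at least $1-2e^{-2}>1/2$,
$$\Gamma(E)\ge a(E)/2-2\quad\text{for all such $E$ on both sides.}$$

Suppose the original sample is in $\Omega$. For $w^-\subseteq E\subseteq Q$, (5) and $\sqrt\lambda\log n\le1$ give
$$
a(E)=4\sqrt\lambda\,(S_Eg_++\nu_Eg_-)+\frac G\Lambda(S_{w^-}g_+^2+\nu_{w^-}g_-^2)\ge2\sqrt\lambda\,S_E|g|-2A+\frac G4 .
$$
Likewise, $a(E)\ge G/4$ for $E\supseteq w^+$.

Suppose also that $(j,w)$ is marked, with cut $L$. If $L'$ ends to the right of the closure of $w^+$, then (3) and (6) give $V(L')-V(L)\ge-1$. The perturbation increases this difference by at least $G/8-2$.

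If $L'$ ends to the left of $w^-$, let $E$ be the part of $(L\setminus L')\cap Q$ to the left of $w$. Then (3) and (6) give
$$
V(L')-V(L)\ge-1-\lambda S_Q1-\sqrt\lambda\,S_w|g|-\sqrt\lambda\,S_E|g|.
$$
By (5), $\lambda S_Q1\le(1+A)/\log n$ and $S_wg^2\le6A\log n$. Cauchy–Schwarz then gives $\sqrt\lambda\,S_w|g|\le\sqrt{6A(1+A)}$. The perturbation increases the difference by at least $\sqrt\lambda\,S_E|g|-A+G/8-2$.

For a large universal $G$, all these differences become positive, so the perturbed sample satisfies $F_{j,w}$. Therefore
$$
\mathbb P((j,w)\text{ is marked})\le2\,\mathbb P'(F_{j,w})+n^{-3}.\tag{8}
$$

**Step 5: the cost of the perturbation.** We have $|h|\le C/\log n$ and
$$\int h^2d\nu\le32\lambda\,\nu_Q1+4G^2/\Lambda\le C/\log n.$$
Let $Z=d\mathbb P'/d\mathbb P$ and $k=\lceil3\log n\rceil$. Since $k|h|\le C$, the exponential formula for Poisson processes gives
$$
\mathbb E'Z^k=\exp\int\{(1+h)^{k+1}-1-(k+1)h\}\,d\nu\le\exp\Big(Ck^2\!\int h^2d\nu\Big)\le e^{C_1k}
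$$
for a universal $C_1$. By Markov's inequality, $\mathbb P'(Z>e^{C_1+1})\le n^{-3}$. Hence
$$\mathbb P'(F_{j,w})\le e^{C_1+1}\,\mathbb P(F_{j,w})+n^{-3}.$$

Insert this into (8), sum over the at most $n^2$ pairs, and apply (7). We obtain $\mathbb EM\le C(J+K)$. Step 1 and Lemma A.1(c) complete the proof. ∎

### A.4 Proofs for specific losses

**Proof of Corollary 3.3.** Take $\lambda=n^{-\beta}$. For the lower bounds, we use levels in $[1/4,3/4]$ with equal spacing $\delta$. All the $H_j$ are then equal, so $R$ is constant. The second part of (2) holds for large $n$ because $\delta\to0$.

Let $1<p\le2$ and $\delta=\lambda^{1/(p-1)}$. Since $\psi(t,y)-\psi(s,y)\le2(t-s)^{p-1}$, intervals of length $\gamma\delta$ are $\lambda$-small. The choice $y_j=c_{j-1}$ gives $\Delta_j=\lambda$ and satisfies (2).

Let $p\ge2$, $r=\lambda^{1/(2p-2)}$ and $\delta=2r\sqrt\lambda$. For $t-s\le\gamma\delta$ with $\gamma$ small,
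$$
\psi(t,y)-\psi(s,y)\le(p-1)\gamma\delta(|s-y|+r)^{p-2}\le\sqrt\lambda\,\big(|s-y|^{p-1}+r^{p-1}\big).
$$
This is (1), because $r^{p-1}=\sqrt\lambda$. The choice $y_j=c_{j-1}-r$ gives $\Delta_j\ge r^{p-2}\delta=2\lambda$ and satisfies (2).

In both cases $1/\delta\asymp n\lambda$. Thus $r_n([0,1])\le C\lambda$, and Theorem 3.2 gives the upper bound. Lemma A.2 with $K=\lfloor\gamma n\lambda\rfloor$ gives the lower bound.

For Huber and expectile losses, $\psi$ is a Lipschitz function of $c-y$, and $\psi(c+\delta,c)$ is proportional to $\delta$ for small $\delta$. The argument for $p=2$ applies with $\delta\asymp\lambda$. ∎

**Proof of Corollary 3.4.** Theorem 3.1 and Lemma A.3 give $n^{2/3}\mathcal E_n\ge\gamma(\log n)^{2/3}/\log\log n$. ∎

**Proof of Corollary 3.5.** Choose $n_k$ growing so fast that
$$a_{n_k}\le4^{-k},\qquad 2^{-k}\sqrt{n_k}\to\infty,\qquad n_k\sum_{l>k}n_l^{-1/2}\to0.$$
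Make a copy of the squared-loss construction for each $k$, with $n=n_k$, $\lambda=n_k^{-1/2}$, $b=1/4$ and $K=\lfloor\gamma2^{-k}\sqrt{n_k}\rfloor$. Put its levels in $[\frac14+2^{-k-1},\frac14+2^{-k}]$. For small $\gamma$, this copy has mass at most $2^{-k}$.

Place later copies at lower scores. Put the remaining mass at a top score with outcome $1$.

At sample size $n_k$, only the middle atoms of later copies contribute to $\pi$ for copy $k$. So $\pi\le n_k\sum_{l>k}n_l^{-1/2}\to0$. By Lemma A.2,
$$\mathrm{Cal}(\hat f_{n_k})\ge\gamma2^{-k}n_k^{-1/2}\ge\gamma2^ka_{n_k}n_k^{-1/2}$$
with probability at least $1/40-o(1)$. ∎

### A.5 Proof for conformal prediction

**Proof of Theorem 4.1.** Let $k=\lfloor(1-\alpha)/\alpha\rfloor+1$ and $\mu=2k/\eta$. We will choose a small constant $\varepsilon$ and then a large constant $R$. Put $K=\lfloor n/(R+\mu+\varepsilon)\rfloor-1$.

Take disjoint closed intervals $A_1<B_1<A_2<\dots<B_K<A_{K+1}<D$ of positive length in $(0,1)$, and let $\mathcal B=\bigcup_jB_j$. With $f(x)=x$, define $P$ as follows.

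| Score | Mass | Outcome uniform on | Sample count |
|---|---|---|---|
| $3j$, for $j\le K+1$ | $R/n$ | $A_j$ | $a_j$ |
| $3j+1$, for $j\le K$ | $\mu/n$ | $D$ | $d_j$ |
| $3j+2$, for $j\le K$ | $\varepsilon/n$ | $B_j$ | $b_j$ |

The remaining mass has a top score and outcome uniform on $D$. Set $d_0=0$.

For the quantile loss, $W_c(L)=\sum_{T_i\in L}(\mathbf 1\{Y_i>c\}-\alpha)$. The proof of Lemma A.1(a) still shows that $\{\theta\le c\}$ minimizes the augmented $W_c$ for almost every $c$. In particular, $y\in\widehat C_n(t)$ whenever no observation with score at least $t$ has outcome below $y$.

Call $j$ *firm* if
$$\alpha\sum_{l=i}^ja_l>1+\sum_{l=i-1}^{j-1}d_l\qquad\text{for all }i\le j.$$
For large $R$, Bernstein's inequality and a sum over $i$ show that this fails with probability at most $Ce^{-\gamma R}$, where the constants do not depend on $R$.

If $j$ is firm and $c>\max A_j$, every cut omitting $3j$ has $W_c$ more than $1$ above that of $(-\infty,3j]$. Hence every imputed fit has $\theta(3j)\le\max A_j$. We now consider the three kinds of test score.

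1. If $j$ is firm, then $\tau_n(3j)\in A_j$, because $\min A_j\in\widehat C_n(3j)$.

2. Suppose $j$ is firm, $d_j=0$ and $b_j\ge k$. Impute any outcome at $3j+1$, and take $c>\max B_j$. A minimizing cut contains $3j$. It also contains $3j+2$, because $\alpha b_j>1-\alpha$. Since $\min B_j\in\widehat C_n(3j+1)$, we get $\tau_n(3j+1)\in B_j$.

3. Suppose $j+1$ is firm and $\alpha b_j<(1-\alpha)(1+d_j)$. Impute $y=\min A_{j+1}$ at $3j+2$. For $c<y$, every cut containing $3j+2$ is worse than $(-\infty,3j]$. Thus $y\in\widehat C_n(3j+2)$, and $\tau_n(3j+2)\in A_{j+1}$.

As $n\to\infty$, the pair $(d_j,b_j)$ converges in law to independent Poisson variables with means $\mu$ and $\varepsilon$, uniformly in $j$. Case 2 gives
$$
\mathbb P(\tau_n(X)\in\mathcal B)\ge\frac Kn\,\mu\Big\{e^{-\mu-\varepsilon}\frac{\varepsilon^k}{k!}-Ce^{-\gamma R}-o(1)\Big\}.\tag{9}
$$

An outcome in $D$ is never covered by a threshold in $\mathcal B$. The inequality in case 3 can fail only if $b_j\ge k$, or if $d_j=0$ and $b_j\ge k-1$. Cases 1 and 3 therefore give
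$$
\mathbb P\big(Y\in\widehat C_n(X),\ \tau_n(X)\in\mathcal B\big)\le\frac Kn\Big\{e^{-\mu}\frac{\varepsilon^k}{(k-1)!}+\frac{\varepsilon^{k+1}}{k!}+CRe^{-\gamma R}+o(1)\Big\}.\tag{10}
$$

As $n\to\infty$ and then $R\to\infty$, the ratio of the bound in (10) to that in (9) tends to $e^\varepsilon(k+\varepsilon e^\mu)/\mu$. Since $k/\mu=\eta/2$, this limit is below $\eta$ for small $\varepsilon$. Fix such an $\varepsilon$, and then a sufficiently large $R$. For all large $n$, the conditional coverage is at most $\eta$, and the right side of (9) is bounded below by a positive constant. ∎
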